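# Certified Bounds for Ellipsoidal Differential Games: Doubly Exponential Complexity and the Large-System Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies upper and lower bounds for zero-sum differential games in which the state and both inputs have large dimension $n$. The setting covers linear time-varying games with ellipsoidal control sets whose coefficients are bounded and Lipschitz in operator norm. More generally, it covers Hamilton-Jacobi equations whose bounded Lipschitz data are built from a fixed number of matrices. Neither convexity nor dominance of one player is assumed. Three results are proved.

First, on the unit ball, the value function lies between two min-max combinations of quadratics that differ by at most $\varepsilon$. Their size is doubly exponential in a power of $1/\varepsilon$ and independent of $n$, and the cost of computing them is cubic in $n$. Second, under the exponential time hypothesis, the double exponential is unavoidable for every algorithm that is polynomial in $n$. This holds even when the cost is the Euclidean norm and the minimising player dominates. Third, games built from independent Gaussian or Wigner matrices have a deterministic limiting value as $n\to\infty$. The limit is found in closed form for a Gaussian family in which the maximising player's gains are at least those of the minimising player.

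## 1 Introduction

The value function of a differential game solves a Hamilton-Jacobi (HJ) equation [2], and its level sets describe the states from which a target can be reached despite an adversary. Safety applications call for guaranteed bounds on this function, which grids can only provide for a handful of states.

Methods that avoid grids usually rely on convexity of the Hamiltonian. Hopf formulas give a convex program for suitable convex problems [3], but their nonconvex versions call for global optimisation and are partly conjectural [4]. McEneaney's max-plus method handles maxima of finitely many linear-quadratic Hamiltonians, at a cost that is cubic in the dimension and grows exponentially as the accuracy is refined [5, 6]. Its extension to games uses min-max distributivity and suffers a much faster growth in complexity [7]. Feasibility of a fixed number of quadratic equations can be tested in polynomial time [8], but that problem involves no alternation between players.

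Liu, Manzie and Dower [1] bound the value of a linear time-varying (LTV) game with convex cost from above by trajectories and from below by hyperplanes. The upper bound requires the minimising player to *dominate*: the Minkowski difference of the two input sets must be non-empty [1, Assumption 3]. Tightness is proved under the further *sweeping* condition that one input set is a Minkowski summand of the other [1, Assumption 4], which makes the Hamiltonian convex. The cost is governed by the number of trajectories and hyperplanes. For uniform accuracy, this number can be exponential in the dimension (Remark 2).

It is therefore natural to ask whether a genuine game admits uniformly accurate bounds of dimension-free size, what such bounds must cost, and what they approach as the system grows. These questions are answered here for ellipsoidal control sets.

- Bounds with gap $\varepsilon$ on the whole unit ball can be computed in $\exp\exp(\varepsilon^{-O(1)})\,n^3$ operations, without dominance or convexity (Theorem 3).
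- Under the exponential time hypothesis, a factor $\exp\exp(\varepsilon^{-\Omega(1)})$ is necessary within the class of [1] as soon as sweeping is dropped, even if dominance is kept (Theorem 4).
- The value converges when the coefficient matrices converge in a spectral sense that standard random matrices satisfy (Theorem 5). For a Gaussian family that violates dominance, the limit is explicit and the hyperplane bound of [1] attains it (Theorem 6).

The first result rests on a structural fact. Modulo the orthogonal maps that almost commute with finitely many given matrices, the unit ball has a finite net whose size does not depend on $n$ (Theorem 2). The value function is almost invariant under these maps at every time, so one precision serves all steps of dynamic programming.

Several ideas are borrowed. The rotation of one vector into another with the same moments is a quantitative version of an argument of Kishimoto, Ozawa and Sakai [9], with a slowly varying cutoff as in Arveson [10]. The splitting of a vector into structured and pseudorandom parts follows Tao [11, Thm 2.6]. Lemma 4 uses Blackwell's approachability argument [12] to quantify the convexity of joint essential numerical ranges [13]. Sparse averages are obtained by Maurey's argument [14]. The back-and-forth proof of Theorem 5 is related to the model theory of operator representations [15].

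Section 2 sets out the problem, and Section 3 proves the general results. Sections 4 and 5 treat reachable sets and computation. Section 6 solves the Gaussian example.

## Notation

The Euclidean norm and its induced operator norm are written $\|\cdot\|$, and $\mathbb B$ is the closed unit ball. The transpose of $M$ is $M'$, and $[M,U]\doteq MU-UM$. A *word* over a finite set of matrices is a formal product $w$ of its elements. It has length $|w|$ and acts as the corresponding matrix. The set of words of length at most $D$, including the identity, is $\mathcal W_D$. A *quadratic* is a polynomial of degree at most two. Constants in $O(\cdot)$ are absolute in all proofs.

## 2 Preliminaries

Normalise the horizon to $[0,1]$ and consider

$$\dot\xi(s)=A(s)\xi(s)+B(s)u(s)+E(s)d(s),\qquad \xi(t)=x,\qquad u(s),d(s)\in\mathbb B. \tag{1}$$

After padding with zeros, all matrices are $n\times n$. Player I chooses a measurable control $u$, and player II responds with a non-anticipative strategy $d=\vartheta[u]$. As in [1], the value is

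$$v(t,x)\doteq\sup_\vartheta\inf_u g(\xi(1)).$$

By [2], it is the viscosity solution of

$$-v_t+H(t,x,\nabla v)=0,\qquad v(1,\cdot)=g, \tag{2}$$

with

$$H(t,x,p)=-\langle p,A(t)x\rangle+\|B(t)'p\|-\|E(t)'p\|. \tag{3}$$

The construction applies to a wider class of equations (2), described next.

**Definition 1.** Let $\mathcal M$ be a finite set of matrices of norm at most one, and let $\mathcal Z\subset\mathbb B$ be finite. An orthogonal matrix $U$ is a *$\delta$-symmetry* of $(\mathcal M,\mathcal Z)$ if

$$\|[M,U]\|\le\delta\quad\text{and}\quad\|Uz-z\|\le\delta\qquad\forall M\in\mathcal M,\ z\in\mathcal Z.$$

A function of one or more vectors is *$L$-stable* for $(\mathcal M,\mathcal Z)$ if, for every $\delta\ge0$, applying a $\delta$-symmetry to all its arguments changes it by at most $L\delta$.

Since $\|[M',U]\|=\|[M,U]\|$, transposes may always be added to $\mathcal M$. Fix $L\ge1$ and $k\in\mathbb N$.

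**Assumption 1.** The functions $H$ and $g$ are bounded by $L$ and are $L$-Lipschitz in each argument.

**Assumption 2.** Each of the functions $g$ and $H(t,\cdot,\cdot)$, $t\in[0,1]$, is $L$-stable for a given pair consisting of at most $k$ matrices and $k$ vectors. The pair may depend on $t$.

**Lemma 1.** *Let $A,B,E$ be bounded by $L_0\ge1$ and $L_0$-Lipschitz. Let*

$$g(x)=\psi(\|C_1x-c_1\|,\dots,\|C_kx-c_k\|),\qquad \|C_i\|,\|c_i\|\le1,$$

*where $|\psi(0)|\le L_0$ and $\psi$ is $L_0$-Lipschitz for the maximum norm. On $[0,1]\times\mathbb B$, the value of (1) agrees with the solution of an equation (2) that satisfies Assumptions 1–2, with $\max(k,3)$ in place of $k$ and with $L$ depending only on $L_0$.*

*Proof.* Let $\Pi$ be the projection onto $R_0\mathbb B$, where $R_0\doteq3L_0e^{L_0}$. By Grönwall's inequality, trajectories from $\mathbb B$ stay in $R_0\mathbb B$. Replacing $A\xi$ by $A\Pi\xi$ and $g$ by $g\circ\Pi$ therefore preserves the value on $\mathbb B$.

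The new value is $L_0e^{L_0}$-Lipschitz in $x$ and solves (2) with Hamiltonian $H(t,\Pi x,p)$. Its spatial sub- and supergradients lie in $R_0\mathbb B$, so it also solves (2) with $H(t,\Pi x,\Pi p)$. These truncated data satisfy Assumption 1.

Since $\Pi$ commutes with orthogonal maps, the truncated Hamiltonian is stable for the matrices $A(t)/L_0$, $B(t)/L_0$, $E(t)/L_0$. Likewise, $g\circ\Pi$ is stable for $(\{C_i\},\{c_i\})$. ∎

**Remark 1.** Assumptions 1–2 also hold for any Lipschitz function of $t$ and of finitely many quadratics in $(\Pi x,\Pi p)$ whose coefficients have bounded norm. Truncated min-max combinations of linear-quadratic Hamiltonians are an example. A fixed number of interval-constrained scalar inputs is covered through $\mathcal Z$. Boxes of growing dimension are not covered.

### 2.1 Viscosity Solutions

Under Assumption 1, (2) has a unique bounded continuous viscosity solution. It is $L$-Lipschitz in $t$ because $|H|\le L$. The following local comparison result is classical [16, Chap. III.3].

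**Theorem 1.** *Let Assumption 1 hold. Let $v_1$ and $v_2$ be a subsolution and a supersolution of the equation in (2) on the cone*

$$\{(s,z):t<s<t+h,\ \|z-x\|<L(s-t)\},$$

*both continuous on its closure. If $v_1\le v_2$ on the base $s=t+h$, then $v_1(t,x)\le v_2(t,x)$.*

Let $K\in\mathbb N$, $h\doteq1/K$ and $t_j\doteq jh$. Define $V_K\doteq g$ and

$$\begin{aligned}V_j(x)&\doteq\sup_{\|p\|\le2L}\ \inf_{\|b\|\le L}\Psi_j(x,p,b),\\ \Psi_j(x,p,b)&\doteq V_{j+1}(x+hb)-h\langle p,b\rangle-hH(t_j,x,p).\end{aligned} \tag{4}$$

Max-min schemes of this type, and their square-root rate, are standard [17]. The appendix proves the next estimate with a constant that is independent of $n$.

**Lemma 2.** *Let Assumption 1 hold. Then each $V_j$ is $2L$-Lipschitz, and $|V_j(x)-v(t_j,x)|\le7L^2\sqrt h$ for all $x$.*

## 3 Main Results

### 3.1 Approximate Symmetries

Let $\mathcal M$ consist of $\kappa\ge2$ matrices of norm at most one and be closed under transposition. For a degree $D$ and a finite set $\mathcal Y\subset\mathbb B$, let $\Delta(a,b;\mathcal Y)$ be the largest of the numbers

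$$|\langle a,wa\rangle-\langle b,wb\rangle|,\quad|\langle a,wb\rangle|,\quad|\langle a,wz\rangle|,\quad|\langle b,wz\rangle|,\qquad w\in\mathcal W_D,\ z\in\mathcal Y.$$

This is small when $a$ and $b$ have nearly the same moments and barely interact with each other or with $\mathcal Y$. In that case one can be rotated into the other.

**Lemma 3.** *Let $\delta\in(0,\frac12]$. There exist $D\in\mathbb N$ and $\eta\in(0,1)$, depending only on $\kappa$ and $\delta$, with $D+\log(1/\eta)=O(\delta^{-1}\log(\kappa/\delta))$ and the following property. If $a,b\in2\mathbb B$ and $\Delta(a,b;\mathcal Y)\le\eta$, then some $\delta$-symmetry $U$ of $(\mathcal M,\mathcal Y)$ satisfies $\|Ua-b\|\le\delta$.*

*Proof.* Set

$$J\doteq\lceil35/\delta\rceil,\quad \tau\doteq1/J,\quad\theta\doteq1/(2\kappa),\quad\mu_j\doteq(\theta\tau)^{j+1},\quad\mu\doteq\mu_J,$$

$$D_0\doteq\lceil\log_2(2/(\tau\mu))\rceil,\qquad D\doteq2D_0+2,\qquad\eta\doteq(\tau\mu/5)^2.$$

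Let $X$ have the columns $\theta^{|w|}wa$, $w\in\mathcal W_{D_0}$, and let $X^+$ be its pseudoinverse. Let $P_j$ project onto the left singular vectors of $X$ with singular value greater than $\mu_j$, and put $P_{-1}\doteq0$. Then

$$\|(I-P_j)X\|\le\mu_j,\qquad\|X^+P_j\|\le1/\mu_j,\qquad XX^+P_j=P_j.$$

Define $\chi\doteq\tau\sum_{j=0}^{J-1}P_j$.

*Subclaim (a): $\|\chi a-a\|\le\tau$, and $\|[M,\chi]\|\le10\tau$ for all $M\in\mathcal M$.*

The first bound holds because $a$ is a column of $X$. For the second, multiplication by $M$ sends the columns with $|w|<D_0$ to $\theta^{-1}$ times distinct columns of $X$. The remaining columns have Frobenius norm at most $2(\theta\sqrt\kappa)^{D_0}\le\tau\mu$. Hence, for $0\le j<J$,

$$\|(I-P_{j+1})MP_j\|\le\frac{\theta^{-1}\mu_{j+1}+\tau\mu}{\mu_j}\le2\tau.$$

It follows that $(I-P_j)MP_j$ is within $4\tau$ of $(P_{j+1}-P_j)M(P_j-P_{j-1})$. These last blocks have mutually orthogonal domains and mutually orthogonal ranges, so their sum has norm at most one. Thus $\|\sum_j(I-P_j)MP_j\|\le5$, and the same holds for $M'$. Subclaim (a) follows from

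$$[M,P_j]=(I-P_j)MP_j-P_jM(I-P_j).$$

Next, for a combination $\Gamma=\sum c_ww$, write $|\Gamma|\doteq\sum|c_w|$. If its words have length at most $D_0+1$, expanding $\|\Gamma b\|^2-\|\Gamma a\|^2$ gives

$$\|\Gamma b\|\le\|\Gamma a\|+\sqrt\eta\,|\Gamma|. \tag{5}$$

For $y\in\mathbb R^n$, define

$$\Gamma_y\doteq\sum_w(X^+\chi y)_w\,\theta^{|w|}w,\qquad Ty\doteq\Gamma_yb.$$

Then $T$ is linear and $\Gamma_ya=\chi y$. Since $\sum_w\theta^{2|w|}\le2$, also $|\Gamma_y|\le2\|\chi y\|/\mu$.

*Subclaim (b): The skew-symmetric matrix $S\doteq T-T'$ satisfies*

$$\|[M,S]\|\le22\tau,\quad\|Sa-b\|\le3\tau,\quad\|Sb+a\|\le3\tau,\quad\|Sz\|\le2\tau$$

*for all $M\in\mathcal M$ and $z\in\mathcal Y$.*

Apply (5) to $M\Gamma_y-\Gamma_{My}$ and to $\Gamma_a-I$. By subclaim (a), $\|[M,T]\|\le11\tau$ and $\|Ta-b\|\le2\tau$.

For a unit vector $y$, the number $\langle T'b,y\rangle=\langle b,\Gamma_yb\rangle$ is within $2\eta/\mu$ of $\langle a,\chi y\rangle$. Hence $\|T'b-a\|\le2\tau$.

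For $z\in\mathcal Y\cup\{a\}$, the bound $|\langle z,\Gamma_yb\rangle|\le2\eta/\mu$ gives $\|T'z\|\le\tau$. For $z\in\mathcal Y\cup\{b\}$, the bound $|\langle z,\Gamma_ya\rangle|\le2\eta/\mu$ gives $\|\chi z\|\le2\eta/\mu$, so $\|Tz\|\le2|\Gamma_z|\le8\eta/\mu^2\le\tau$. These estimates give subclaim (b).

Finally, let $U\doteq\exp(\pi S/2)$. Variation of constants gives $\|[M,U]\|\le11\pi\tau\le\delta$ and $\|Uz-z\|\le\pi\tau\le\delta$. The curve $c(s)\doteq a\cos s+b\sin s$ satisfies $\|\dot c-Sc\|\le6\tau$, so $\|Ua-b\|\le3\pi\tau\le\delta$. ∎

The next lemma builds a vector with prescribed moments out of finitely many fixed subspaces.

**Lemma 4.** *Let $Q_1,\dots,Q_R$ be self-adjoint contractions on a real Hilbert space, and let $q(b)\doteq(\langle b,Q_ib\rangle)_{i=1}^R$. Fix $\bar q\in[-1,1]^R$, $\varrho\in[0,1]$ and $s,f\in\mathbb N$, and put $m\doteq f+s(R+1)+1$. Suppose that for each integer vector $c\in[-2s,2s]^R$ there is an $m$-dimensional subspace $\mathcal F_c$ with*

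$$\langle c,\bar q-q(b)\rangle\le R\qquad\forall b\in\mathcal F_c,\ \|b\|=\varrho. \tag{6}$$

*Then, for every subspace $\mathcal F$ of dimension at most $f$, there is a vector $b\perp\mathcal F$ with $\|b\|=\varrho$ and $\|q(b)-\bar q\|\le\sqrt{8R/s}$. It has the form $s^{-1/2}\sum_{l=1}^sb_l$, where each $b_l$ has norm $\varrho$ and lies in some $\mathcal F_c$.*

*Proof.* Given $b_1,\dots,b_l$ with $l<s$, let $e_l\doteq\sum_{i\le l}(\bar q-q(b_i))$, and round $e_l$ to a nearest integer vector $c$. By counting dimensions, some $b_{l+1}\in\mathcal F_c$ of norm $\varrho$ is orthogonal to $\mathcal F$ and to all $b_i$ and $Q_jb_i$ with $i\le l$.

By (6) and the rounding, $\langle e_l,\bar q-q(b_{l+1})\rangle\le2R$. Hence $\|e_{l+1}\|^2\le\|e_l\|^2+8R$. All cross terms in $\|b\|^2$ and $q(b)$ vanish, so $\|b\|=\varrho$ and $\bar q-q(b)=e_s/s$. ∎

Operations are counted in real arithmetic, with a symmetric eigendecomposition costing $O(n^3)$. Finite precision is discussed in Section 5.

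**Theorem 2.** *Let $(\mathcal M,\mathcal Z)$ be as in Definition 1, with $|\mathcal M|,|\mathcal Z|\le\kappa$, and let $\delta\in(0,\frac12]$. There is a number*

$$N_0\le\exp\exp\big(O(\delta^{-3}\log^2(\kappa/\delta))\big)$$

*such that $N_0n^3$ operations produce at most $N_0$ pairs $(x_i,\rho_i)$ with the following properties. Each $x_i$ lies in $\mathbb B$, each $\rho_i\ge0$ is a maximum of at most $N_0$ quadratics, and for every $y\in\mathbb B$:*

*(a) $\rho_i(y)\le\delta$ for some $i$;*

*(b) if $\rho_i(y)\le1$, then $\|Uy-x_i\|\le4\delta$ for some $\delta$-symmetry $U$ of $(\mathcal M,\mathcal Z)$.*

*Proof.* Close $\mathcal M$ under transposition, adding $\pm I$ if necessary, and take $D$ and $\eta$ from Lemma 3. Put

$$R\doteq|\mathcal W_D|,\quad Q_w\doteq\tfrac12(w+w'),\quad\eta_1\doteq\delta\eta/7,\quad s\doteq\lceil8R/\eta_1^2\rceil,\quad f\doteq R(\kappa+2),$$

and let $m$ be as in Lemma 4. If $n<m$, take the $x_i$ from a grid that forms a $\delta^2$-net of $\mathbb B$, with $\rho_i(y)\doteq\|y-x_i\|^2/\delta^2$ and $U=I$. Assume from now on that $n\ge m$.

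*Construction.* For each integer vector $c\in[-2s,2s]^R$, take orthonormal eigenvectors for the $m$ largest eigenvalues of $Q_c\doteq\sum c_wQ_w$, and let $\mathcal F_c$ be their span. Let $\mathcal L$ consist of all these eigenvectors together with $\mathcal Z$. With $J\doteq\lceil\delta^{-2}\rceil$, define the nested sets

$$\mathcal C_j\doteq(2m)^j\operatorname{conv}\{\pm we:e\in\mathcal L,\ |w|\le jD\},\qquad0\le j\le J.$$

Every point of $\mathcal C_J$ is the mean of a random generator of $\mathcal C_J$. The average of $\nu\doteq\lceil(2m)^{2J}/\eta_1^2\rceil$ independent copies has mean squared error at most $\eta_1^2$. Let $\mathcal N$ consist of the projections onto $\mathbb B$ of all averages of $\nu$ generators. Every point of $\mathcal C_J\cap\mathbb B$ is then within $\eta_1$ of $\mathcal N$.

For each triple $i=(\sigma,\sigma^+,\beta)\in\mathcal N^3$ with $\|\sigma^+-\sigma\|\le2\delta$, let $x_i$ be the projection of $\sigma+\beta$ onto $\mathbb B$, and let

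$$\rho_i(y)\doteq\eta^{-1}\Delta\big(y-\sigma^+,\beta;\ \mathcal Z\cup\{\sigma\}\big).$$

*Assertion (a).* Let $y_j$ be the point of $\mathcal C_j$ nearest to $y$. Since $0\in\mathcal C_j$, both $y_j$ and $y-y_j$ lie in $\mathbb B$. The projection inequality gives

$$\|y_{j+1}-y_j\|^2\le\|y-y_j\|^2-\|y-y_{j+1}\|^2,$$

so $\|y_{j+1}-y_j\|\le\delta$ for some $j<J$. Put $a\doteq y-y_{j+1}$. Then $\langle a,z\rangle\le\langle a,y_{j+1}\rangle\le1$ for all $z\in\mathcal C_{j+1}$. Since $\pm2m\,w\,\mathcal C_j\subseteq\mathcal C_{j+1}$,

$$|\langle a,wz\rangle|\le\frac1{2m}\le\eta_1\qquad\forall z\in\mathcal C_j,\ w\in\mathcal W_D. \tag{7}$$

In particular, the component of $a$ in $\mathcal F_c$ has squared norm at most $1/(4m)$. Let $\lambda_m$ be the $m$-th largest eigenvalue of $Q_c$. Since $\|Q_c\|\le2sR$,

$$\langle a,Q_ca\rangle\le\lambda_m\|a\|^2+sR/m\le\lambda_m\|a\|^2+R/2. \tag{8}$$

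On the other hand, $\langle b,Q_cb\rangle\ge\lambda_m\|b\|^2$ on $\mathcal F_c$. Thus (6) holds with $\bar q=q(a)$ and $\varrho=\|a\|$.

Apply Lemma 4 with $\mathcal F$ spanned by the vectors $wz$, where $w\in\mathcal W_D$ and $z\in\mathcal Z\cup\{a,y_j\}$. By (7), the resulting vector $b$ satisfies $\Delta(a,b;\mathcal Z\cup\{y_j\})\le\eta_1$. Its coefficients with respect to $\mathcal L$ have absolute sum at most $\sqrt{sm}\le m$, so $b\in\mathcal C_1\cap\mathbb B$.

Choose $\sigma,\sigma^+,\beta\in\mathcal N$ within $\eta_1$ of $y_j,y_{j+1},b$, respectively. Then $\|\sigma^+-\sigma\|\le2\delta$, and each inner product in $\Delta$ changes by at most $3\eta_1$. Hence $\rho_i(y)\le7\eta_1/\eta=\delta$.

*Assertion (b).* Lemma 3 gives a $\delta$-symmetry with $\|U(y-\sigma^+)-\beta\|\le\delta$ and $\|U\sigma-\sigma\|\le\delta$. Hence $\|Uy-(\sigma+\beta)\|\le4\delta$. Since $Uy\in\mathbb B$, projecting $\sigma+\beta$ onto $\mathbb B$ does not increase this distance.

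*Size.* With $\ell\doteq\delta^{-1}\log^2(\kappa/\delta)$, the numbers $\log R$, $\log m$ and $\log\log|\mathcal L|$ are $O(\ell)$, and $\log\nu=O(\ell\delta^{-2})$. The bounds on size and cost follow from $|\mathcal N|\le(2|\mathcal L||\mathcal W_{JD}|)^\nu$. ∎

### 3.2 Bounding the Value Function

**Theorem 3.** *Let Assumptions 1–2 hold and let $\varepsilon\in(0,1]$. There is a number*

$$N\le\exp\exp\Big(O\big((L^2/\varepsilon)^9\log^2(2kL/\varepsilon)\big)\Big),$$

*independent of $n$, such that $Nn^3$ operations and $N$ evaluations of $H$ and $g$ produce functions satisfying*

$$\underline v\le v\le\bar v\le\underline v+\varepsilon\qquad\text{on }[0,1]\times\mathbb B.$$

*Both functions are piecewise constant in $t$. In $x$, the upper bound is a minimum of maxima of quadratics and the lower bound is a maximum of minima of quadratics, with at most $N$ quadratics in total.*

*Proof.* Take $K\doteq\lceil(64L^2/\varepsilon)^2\rceil$ in (4), and let $\delta\doteq\varepsilon/(608KL^2)$. By Lemma 2,

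$$|v(t,x)-V_j(x)|\le8L^2\sqrt h\le\varepsilon/8,\qquad j=\lfloor Kt\rfloor. \tag{9}$$

Let $(\mathcal M,\mathcal Z)$ be the union of the pairs for $g$ and for $H(t_j,\cdot,\cdot)$, $j<K$. The balls in (4) are invariant under orthogonal maps, and each step adds $hL$ to the stability constant. Hence all $V_j$ and $\Psi_j$ are $2L$-stable for $(\mathcal M,\mathcal Z)$.

For $x,p\in2L\mathbb B$, let $\mathcal X(x)$ be the set of points given by Theorem 2 when $x/(2L)$ is added to $\mathcal Z$. Define $\mathcal X(x,p)$ by also adding $p/(2L)$. Put $\hat V_K\doteq g$ and, for $\|x\|\le1+Lt_j$,

$$\hat V_j(x)\doteq\max_{p\in2L\mathcal X(x)}\ \min_{b\in L\mathcal X(x,p)}\big\{\hat V_{j+1}(x+hb)-h\langle p,b\rangle-hH(t_j,x,p)\big\}. \tag{10}$$

*Subclaim (a): $|\hat V_j-V_j|\le\varepsilon/8$.*

On the sets in (4), $\Psi_j$ is $4L$-Lipschitz in each argument. Given $x,p,b$, Theorem 2 provides $\hat b\in L\mathcal X(x,p)$ and a $\delta$-symmetry $U$ with

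$$\|Ux-x\|\le2L\delta,\qquad\|Up-p\|\le2L\delta,\qquad\|Ub-\hat b\|\le4L\delta.$$

Comparing with $\Psi_j(Ux,Up,Ub)$ gives $|\Psi_j(x,p,b)-\Psi_j(x,p,\hat b)|\le34L^2\delta$. Restricting the infimum in (4) therefore changes it by at most $34L^2\delta$.

The function $\inf_{\|b\|\le L}\Psi_j$ has the same stability and Lipschitz bounds. The same argument shows that restricting the supremum changes it by at most $42L^2\delta$. The total error over $K$ steps is at most $76KL^2\delta=\varepsilon/8$, which is subclaim (a).

Now let $(x_i,\rho_i)$ be given by Theorem 2 for $(\mathcal M,\mathcal Z)$, and put $\gamma_{i,j}\doteq\hat V_j(x_i)$. Fix $x\in\mathbb B$. If $\rho_i(x)\le1$, Theorem 2(b) gives $|V_j(x)-V_j(x_i)|\le10L\delta$. Otherwise, $|V_j(x)-V_j(x_i)|\le4L\le4L\rho_i(x)$. By (9) and subclaim (a), every $i$ satisfies

$$|v(t,x)-\gamma_{i,j}|\le\varepsilon/3+4L\rho_i(x),\qquad j=\lfloor Kt\rfloor.$$

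Consequently, $v$ lies between

$$\begin{aligned}\bar v(t,x)&\doteq\min_i\{\gamma_{i,j}+4L\rho_i(x)\}+\varepsilon/3,\\ \underline v(t,x)&\doteq\max_i\{\gamma_{i,j}-4L\rho_i(x)\}-\varepsilon/3.\end{aligned} \tag{11}$$

By Theorem 2(a), the gap is at most $2\varepsilon/3+8L\delta\le\varepsilon$.

Each evaluation of (10) explores a tree of depth at most $2K$ and branching at most $N_0$. The bound on $N$ follows from $\kappa\le k(K+1)+2$ and $1/\delta=O((L^2/\varepsilon)^3)$. ∎

**Remark 2.** Hyperplanes cannot give such a bound. An affine minorant of $\|\cdot\|$ on $\mathbb R^n$ is at least $1/2$ on at most a fraction $e^{-n/8}$ of the unit sphere, by the standard estimate for spherical caps. Accuracy $1/2$ at the terminal time thus already needs $e^{n/8}$ hyperplanes.

### 3.3 Necessity of the Double Exponential

The exponential time hypothesis (ETH) asserts that 3-SAT with $r$ variables cannot be decided in time $2^{o(r)}$ [18].

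**Theorem 4.** *Consider games (1) with $A=0$, $g=\|\cdot\|$ and rational $x\in\mathbb B$. Let $B$ and $E$ be piecewise linear with rational data, bounded by one and 1-Lipschitz, and suppose that*

$$E(t)\mathbb B\subseteq B(t)\mathbb B\qquad\forall t\in[0,1]. \tag{12}$$

*There is a constant $C$ such that approximating $v(0,x)$ within $(\log_2n)^{-C}$ is NP-hard. Under ETH, there is $c>0$ such that no algorithm attains accuracy $\varepsilon$ in time $\exp\exp(\varepsilon^{-c})$ times a polynomial in the input length.*

*Proof.* Maximum cut in cubic graphs is NP-hard to approximate within some fixed relative error [19]. Add isolated vertices to such a graph until its order is the next power of two, $2^r$. Let $G$ be its Laplacian divided by six, so that $0\preceq G\preceq I$. Call a unit vector *flat* if its entries have equal magnitude. Then

$$\mathrm{opt}\doteq\max_{y\text{ flat}}\langle y,Gy\rangle=\frac{2\,\mathrm{maxcut}}{3\cdot2^r}.$$

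Since a maximum cut contains at least half of the edges, there is a fixed integer $\lambda$ such that approximating $\mathrm{opt}$ within $6/\lambda$ is NP-hard. The reduction uses only $O(r)$ moves to force a vector with $2^r$ entries to be nearly flat.

*Step 1: a sequential game.* Write $y^{+1}$ and $y^{-1}$ for the two halves of a vector $y$. Player II first chooses a unit vector $y_0\in\mathbb R^{2^r}$. In each round $j=1,\dots,r$:

1. player I chooses $u_j\in[-1,1]$;
2. player II chooses $\beta_j\in\{\pm1\}$ and a unit vector $y_j\in\mathbb R^{2^{r-j}}$;
3. player I chooses $a_j^{+1}$ and $a_j^{-1}$ in the unit ball of $\mathbb R^{2^{r-j}+1}$.

With $W\doteq\lambda^2r$, the payoff is

$$\mathcal J\doteq\langle y_0,Gy_0\rangle+\lambda\sum_{j=1}^r\Big[u_j\beta_j+2W+\sum_{\sigma=\pm1}\big\langle a_j^\sigma,\big(y_j-\sqrt2\,y_{j-1}^\sigma,\ W(1-\sigma\beta_j)\big)\big\rangle\Big].$$

The vectors $a_j^\sigma$ occur only in the $j$-th bracket. Minimising over them turns that bracket into

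$$u_j\beta_j-\|y_j-\sqrt2\,y_{j-1}^{\beta_j}\|-e_j,\qquad0\le e_j\le\sqrt{6+4W^2}-2W\le2/W.$$

Player II may take an optimal flat $y_0$, choose $\beta_j$ with $u_j\beta_j\ge0$, and set $y_j=\sqrt2\,y_{j-1}^{\beta_j}$. This secures at least $\mathrm{opt}-2/\lambda$.

For the reverse bound, let $\phi(y)\doteq\|y\|_1/\sqrt{\dim y}$. This function is 1-Lipschitz, and $\phi(y)$ is the average of $\phi(\sqrt2\,y^{+1})$ and $\phi(\sqrt2\,y^{-1})$. Player I chooses

$$u_j=\phi(y_{j-1})-\phi(\sqrt2\,y_{j-1}^{+1}),$$

which has magnitude at most $\phi(y_{j-1})\le1$. For either sign $\beta$, one has $u_j\beta=\phi(y_{j-1})-\phi(\sqrt2\,y_{j-1}^\beta)$. The $j$-th bracket is therefore at most $\phi(y_{j-1})-\phi(y_j)$.

Since $\phi(y_r)=1$, the brackets sum to at most $\phi(y_0)-1=-\frac12\|y_0-\bar y\|^2$, where $\bar y$ is a flat vector with the signs of $y_0$. Hence

$$\mathcal J\le\mathrm{opt}+2\|y_0-\bar y\|-\tfrac\lambda2\|y_0-\bar y\|^2\le\mathrm{opt}+2/\lambda.$$

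*Step 2: a norm as payoff.* Stack the constant $1$ and the moves of player II into $\mathbf d$, and the moves of player I into $\mathbf u$. Then $\|\mathbf d\|^2=2r+2$, $\|\mathbf u\|^2\le3r$, and

$$\mathcal J=\langle\mathbf d,Q\mathbf d\rangle+2\langle\mathbf u,P\mathbf d\rangle,\qquad Q\succeq0,\qquad\|Q\|,\|P\|\le r^{O(1)}.$$

Choose an integer $\Lambda=r^{O(1)}$ with $\Lambda\ge3r\lambda\|P\|^2$. Completing the square shows that

$$\mathcal J+\|\mathbf u\|^2/(3r\lambda)+\Lambda\|\mathbf d\|^2$$

is a positive semidefinite form. In polynomial time, compute a rational approximation $F$ of its square root such that $\|F(\mathbf d,\mathbf u)\|^2$ is within $1/\lambda$ of this form on all plays. The value $\omega$ of the sequential game with payoff $\|F(\mathbf d,\mathbf u)\|$ then satisfies

$$|\omega^2-\Lambda(2r+2)-\mathrm{opt}|\le4/\lambda. \tag{13}$$

This value is unchanged if player II may use unit balls in place of spheres. Indeed, maximisation and partial minimisation over a ball both preserve convexity. Every maximum in the backward induction is therefore attained on the sphere.

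*Step 3: a differential game with dominance.* List the $\bar r\doteq5r+1$ moves in order as $z_l$, and write $F(\mathbf d,\mathbf u)=f_0+\sum_lF_lz_l$. Pad each $F_l$ to a square matrix. Divide $[0,1]$ into $\bar r$ equal intervals, and let $\tau_l$ be the symmetric tent function on the $l$-th interval with integral one. Choose an integer $\Xi=r^{O(1)}$ with $\Xi\ge(\bar r+1)\|F\|$, and put $\Theta\doteq\lambda\Xi^4$.

Add a leading scalar coordinate to the state and the inputs, writing $\xi=(\xi^0,\xi^1)$ and similarly for $u$ and $d$. On the $l$-th interval, set

$$(B,E)=\begin{cases}\big(\tau_l\operatorname{diag}(0,F_l),\ 0\big)&\text{if move }l\text{ belongs to player I},\\ \big(\tau_l\operatorname{diag}(\Theta,F_l),\ \tau_l\operatorname{diag}(0,F_l)\big)&\text{if move }l\text{ belongs to player II}.\end{cases}$$

Then (12) holds. Start from $x=(1+\Theta(2r+1),f_0)$. Identify move $l$ with the relevant coordinates of $\int\tau_lu^1$ or $\int\tau_ld^1$, according to its owner.

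Against any non-anticipative strategy, player I can use $u=(-1,0)$ on the intervals of player II and optimal replies to the earlier moves on the other intervals. This gives $v(0,x)^2\le1+\omega^2$.

Conversely, let player II make optimal replies to the earlier moves, which is a non-anticipative strategy. Put $e\doteq\sum_l\int\tau_l\|u^1\|^2$, summed over the intervals of player II. Since $1+u^0\ge\|u^1\|^2/2$, one has $\xi^0(1)\ge1+\Theta e/2$. Moreover, $\xi^1(1)$ is within $\Xi\sqrt e$ of $f_0+\sum F_lz_l$, whose norm lies in $[\omega,\Xi]$. Thus

$$\|\xi(1)\|^2\ge1+\Theta e+\omega^2-2\Xi^2\sqrt e\ge1+\omega^2-1/\lambda.$$

By (13), $v(0,x)^2$ determines $\mathrm{opt}$ within $5/\lambda$.

*Step 4: scaling.* Dividing $x$, $B$ and $E$ by an integer of size $r^{O(1)}$ gives the required normalisation and divides the value by the same integer. Since $2^r\le n=O(2^r)$, accuracy $(\log_2n)^{-C}$ determines $\mathrm{opt}$ within $6/\lambda$ when $C$ is large enough. This proves NP-hardness.

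With $c=1/(2C)$, an algorithm as in the statement would run on these instances in time $\exp(n^{o(1)})$. As $n$ is polynomial in the size of the original 3-SAT instance, this contradicts ETH. ∎

**Remark 3.** These games satisfy Assumptions 2 and 3 of [1]. If sweeping also held, $H$ would be convex in $p$ by [1, Lemma 3]. The value would then be the concave maximum

$$\max_{p\in\mathbb B}\Big\{\langle p,x\rangle-\int_0^1H(t,p)\,dt\Big\},$$

which can be approximated in time polynomial in the input length and $1/\varepsilon$. Under ETH, dropping that one assumption changes the dependence on accuracy from polynomial to doubly exponential.

### 3.4 The Large-System Limit

Consider a uniformly bounded sequence of operator tuples $\mathbf M^{(n)}=(M_1^{(n)},\dots,M_k^{(n)})$ on real Hilbert spaces. Infinite-dimensional spaces are allowed, for use in Section 6. Words and polynomials are now formed from the $k$ letters and their transposes. For a self-adjoint operator $Q$, let

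$$\lambda_m(Q)\doteq\sup_{\dim\mathcal F=m}\ \min_{b\in\mathcal F,\ \|b\|=1}\langle b,Qb\rangle.$$

**Definition 2.** The sequence has *edge function* $\lambda_\infty$ if $\lambda_m(P(\mathbf M^{(n)}))\to\lambda_\infty(P)$ for every self-adjoint real polynomial $P$ and every fixed $m$. The *moments* of a finite tuple of vectors $z=(z_a)$ are the numbers $\langle z_a,wz_b\rangle$, where $w$ is a word.

**Lemma 5.** *Let $\mathbf M^{(n)}$ and $\tilde{\mathbf M}^{(n)}$ have the same edge function. Let $z^{(n)}$ and $\tilde z^{(n)}$ be tuples in the respective spaces whose moments have the same finite limits. If $y^{(n)}\in\mathbb B$ and the moments of $(z^{(n)},y^{(n)})$ converge, then there exist $\tilde y^{(n)}\in\mathbb B$ such that the moments of $(\tilde z^{(n)},\tilde y^{(n)})$ have the same limits.*

*Proof.* Rescale so that all operators are contractions. The limiting moments define a semi-inner product on formal combinations of the $wz_a$ and $wy$. Pass to the associated Hilbert space. The letters act on it as contractions, and

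$$\langle\xi,P\xi\rangle\le\lambda_\infty(P)\|\xi\|^2 \tag{14}$$

holds for formal combinations $\xi$ by passage to the limit, and hence for all $\xi$.

The closed span $\mathcal K$ of the $wz_a$ is invariant under all letters and their transposes. Write $y=y_0+y_1$ with $y_0\in\mathcal K$ and $y_1\perp\mathcal K$. Fix a degree $D$ and a tolerance $\eta>0$. Choose a finite combination $\Gamma(z)$ of the $wz_a$ within $\eta$ of $y_0$.

Apply Lemma 4 to $\tilde{\mathbf M}^{(n)}$ with the operators $Q_w=\frac12(w+w')$, $w\in\mathcal W_D$, and with $\bar q=q(y_1)$, $\varrho=\|y_1\|$ and $s\ge8R/\eta^2$. Let $\mathcal F$ be spanned by the vectors $w\tilde z_a^{(n)}$ and $w\Gamma(\tilde z^{(n)})$, $w\in\mathcal W_D$. Its dimension is bounded independently of $n$. Only finitely many vectors $c$ occur, so Definition 2 and (14) provide subspaces satisfying (6) for all large $n$.

The resulting vector $b$ is orthogonal to $\mathcal F$. Hence the moments of $(\tilde z^{(n)},\Gamma(\tilde z^{(n)})+b)$ up to degree $D$ are within $\eta+o(1)$ of those of $(z,\Gamma(z)+y_1)$. Let $D\to\infty$ and $\eta\to0$ sufficiently slowly with $n$. The norms of the constructed vectors tend to $\|y\|\le1$, so projecting them onto $\mathbb B$ does not affect the limits. ∎

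**Theorem 5.** *Let the matrix tuples $\mathbf M^{(n)}$ have an edge function $\lambda_\infty$. Suppose that $H^{(n)}$ is a fixed continuous function of $t$ and of finitely many moments of $(x,p)$, and that $g^{(n)}$ is a fixed continuous function of finitely many moments of $x$. Let Assumption 1 hold with a common $L$.*

*If $x^{(n)}\in\mathbb B$ has convergent moments, then $v^{(n)}(t,x^{(n)})$ converges for every $t$. The limit depends on the matrices and initial states only through $\lambda_\infty$ and the limiting moments.*

*Proof.* Call an expression $f(\mathbf M,z)$ *determined* if

$$f(\mathbf M^{(n)},z^{(n)})-f(\tilde{\mathbf M}^{(n)},\tilde z^{(n)})\to0$$

for all pairs of sequences as in Lemma 5. Continuous functions of finitely many moments are determined. Sums, and linear substitutions of the vector arguments with scalar coefficients, preserve this property.

So does a supremum over a ball. Otherwise, after exchanging the two sequences if necessary, the first supremum would exceed the second by a fixed amount along a subsequence. Choose near-maximisers $y^{(n)}$ for the first, and pass to a further subsequence along which all their joint moments with $z^{(n)}$ converge. Lemma 5 supplies vectors that attain asymptotically the same value in the second, which is a contradiction. Infima are treated in the same way.

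By backward induction, every $V_j$ in (4) is determined. Comparing two arbitrary subsequences shows that $V_j^{(n)}(x^{(n)})$ converges. The error in Lemma 2 is uniform in $n$, so letting $h\to0$ proves the assertion. ∎

Two standard ensembles have an edge function. A *Gaussian matrix* has independent $N(0,1/n)$ entries. A *Wigner matrix* is $n^{-1/2}$ times the leading $n\times n$ block of an infinite real symmetric array. Its entries on and above the diagonal are independent and identically distributed, with mean zero, variance one and all moments finite.

For independent matrices of either kind, the normalised trace and the norm of every polynomial converge almost surely to those of a free circular or semicircular family, respectively [20–23]. The limiting trace is faithful, so every neighbourhood of the top of the limiting spectrum eventually contains a positive fraction of the eigenvalues. Definition 2 therefore holds almost surely.

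**Corollary 1.** *Let $A(t),B(t),E(t)$ be fixed polynomials, with Lipschitz scalar coefficients in $t$, in independent Gaussian matrices and their transposes, or in independent Wigner matrices. Let $g=\|\cdot\|$, and let $x^{(n)}$ be independent of the matrices and uniform on a sphere of fixed radius $\varrho\le1$. Then $v^{(n)}(t,x^{(n)})$ converges almost surely to a deterministic limit. In the Wigner case, the limit does not depend on the distribution of the entries.*

*Proof.* Concentration on the sphere gives $\langle x^{(n)},wx^{(n)}\rangle-\varrho^2\operatorname{tr}(w)/n\to0$ almost surely. The truncated data of Lemma 1 are continuous functions of finitely many moments, so Theorem 5 applies. ∎

## 4 Application: Reachability Analysis

For the game (1), let $\mathcal R_\gamma(t)\doteq\{x\in\mathbb B:v(t,x)\le\gamma\}$. This is the backwards reachable set, within $\mathbb B$, for the target $\{g\le\gamma\}$.

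**Corollary 2.** *Under the hypotheses of Lemma 1, the bounds (11) satisfy*

$$\mathcal R_{\gamma-\varepsilon}(t)\subseteq\{x\in\mathbb B:\bar v(t,x)\le\gamma\}\subseteq\mathcal R_\gamma(t)\subseteq\{x\in\mathbb B:\underline v(t,x)\le\gamma\}\subseteq\mathcal R_{\gamma+\varepsilon}(t)$$

*for all $t\in[0,1]$ and $\gamma\in\mathbb R$.*

*Proof.* By Theorem 3, $v-\varepsilon\le\underline v\le v\le\bar v\le v+\varepsilon$. ∎

Both approximations are described by unions and intersections of at most $N$ quadratic inequalities, whatever the dimension. The target may be nonconvex, such as a union of ellipsoids or the complement of one.

## 5 An Algorithmic Procedure

The proof of Theorem 3 separates into an offline stage and an online stage.

**Algorithm 1 (offline).**

1. Choose $K$ and $\delta$ as in Theorem 3, and collect the matrices and vectors for $g$ and for the times $t_j$.
2. Compute the pairs $(x_i,\rho_i)$ of Theorem 2.
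3. Compute and store $\gamma_{i,j}=\hat V_j(x_i)$ using (10).

**Algorithm 2 (online).** Given $(t,x)$, evaluate the functions $\rho_i(x)$ and return (11). This takes $O(Nn^2)$ operations.

Exact eigenvectors are not needed. The slack in (8) allows those of any symmetric matrix within $1/4$ of $Q_c$. The points $x_i$ may also be moved by $\delta$, at the cost of changing absolute constants. For the rational games of Theorem 4, the recursion (10) can therefore be run in finite precision, in time $\exp\exp(\varepsilon^{-O(1)})$ times a polynomial in the input length.

The constants are far too large for direct implementation. The purpose of the procedure is to establish which worst-case guarantee is possible.

## 6 An Exactly Solvable Example

Let $A=0$ and $g=\|\cdot\|$. Divide $[0,1]$ into $r$ equal intervals carrying tent functions $\tau_l$ of integral one. On the $l$-th interval, let

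$$B(t)=b_l\tau_l(t)G_l,\qquad E(t)=e_l\tau_l(t)\tilde G_l,\qquad e_l\ge b_l>0,$$

where all $G_l$ and $\tilde G_l$ are independent Gaussian matrices. Let $x^{(n)}$ be as in Corollary 1. The best lower bound supplied by the hyperplanes of [1, Theorem 4] is

$$v_{\mathrm{hyp}}^{(n)}\doteq\max_{p\in\mathbb B}\Big\{\langle p,x^{(n)}\rangle+\sum_l\big(e_l\|\tilde G_l'p\|-b_l\|G_l'p\|\big)\Big\}\le v^{(n)}(0,x^{(n)}). \tag{15}$$

Static Gaussian optimisation problems of this kind are usually studied with Gordon's comparison inequality [24]. The next result also identifies the value under feedback.

**Theorem 6.** *Almost surely,*

$$\lim_{n\to\infty}v^{(n)}(0,x^{(n)})=\lim_{n\to\infty}v_{\mathrm{hyp}}^{(n)}=\sum_l(e_l-b_l)+\Big(\varrho^2+\sum_l(b_l^2+e_l^2)\Big)^{1/2}.$$

*Proof.* Denote the square root by $\zeta$ and the right-hand side by $v^\star$. Both quantities in (15) are 1-Lipschitz in the initial state, so it suffices to treat $\varrho>0$.

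Consider the real Hilbert space with an orthonormal basis indexed by finite strings over $4r$ symbols, and let $\Omega$ be the empty string. Prefixing a symbol defines isometries $S_l,R_l,\tilde S_l,\tilde R_l$, whose ranges are orthogonal to each other and to $\Omega$. The operators

$$G_l=S_l+R_l',\qquad\tilde G_l=\tilde S_l+\tilde R_l'$$

are Voiculescu's model of a free circular family, with trace $\langle\Omega,\cdot\,\Omega\rangle$ [25].

Take countably many copies of this model, with $x=\varrho\Omega$ in the first copy. Viewed as a constant sequence, it has the same edge function and limiting moments as the Gaussian sequence. By the proof of Theorem 5, the limits of $v_{\mathrm{hyp}}^{(n)}$ and of the scheme (4) may be evaluated in this model.

*Lower bound.* Define

$$Z\doteq\zeta^{-1}\sum_l\big(e_l\tilde S_l\tilde R_l-b_lS_lR_l\big).$$

Then $Z'Z=(1-\varrho^2/\zeta^2)I$. The equation $p=(\varrho/\zeta)\Omega+Zp$ therefore has a solution, and $\|p\|=1$ by orthogonality. Applying $S_l'$ and $\tilde S_l'$ to this equation gives

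$$G_l'p=(1-b_l/\zeta)R_lp,\qquad\tilde G_l'p=(1+e_l/\zeta)\tilde R_lp.$$

At this $p$, the objective in (15) equals $v^\star$. Hence $\lim v_{\mathrm{hyp}}^{(n)}\ge v^\star$.

*Upper bound.* In the model, the triangle inequality gives

$$H(t,p)\ge H^-(t,p)\doteq-\tau_l(t)\big[(e_l-b_l)\|p\|+b_l\|S_l'p\|+e_l\|\tilde S_l'p\|\big]$$

on the $l$-th interval. Truncate all data as in Lemma 1, using one sufficiently large radius. Replacing $H$ by $H^-$ can only increase $V_0$ in (4).

The function $H^-$ involves only the mutually orthogonal projections $S_lS_l'$ and $\tilde S_l\tilde S_l'$. Their ranges and the remaining orthogonal complement, which contains $x$, are all infinite-dimensional. They therefore have the same edge function as coordinate projections in a finite-dimensional space split into $2r+1$ growing blocks, with $x$ in the last block.

In that space, since $e_l\ge b_l$, $H^-$ is the Hamiltonian of a problem in which only player II moves. Its terminal states form the sum of $x$, a ball of radius $\sum_l(e_l-b_l)$, and balls of radii $b_l$ and $e_l$ in the other $2r$ blocks. Its value is exactly $v^\star$.

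Applying Lemma 2 to both finite-dimensional sequences gives

$$\limsup_{n\to\infty}v^{(n)}(0,x^{(n)})\le v^\star+14L^2\sqrt h.$$

Letting $h\to0$ completes the proof. ∎

The case $r=1$, $\varrho=0$ shows that, for large $n$, some $p$ satisfies $e_l\|\tilde G_l'p\|>b_l\|G_l'p\|$. Dominance thus fails inside every interval, and the tightness results of [1] do not apply. Nevertheless, a single hyperplane is asymptotically exact at the given state.

## 7 Conclusion

For ellipsoidal games with bounded Lipschitz data, uniformly accurate upper and lower bounds exist with a size that is independent of the numbers of states and inputs. Their worst-case cost is doubly exponential in a power of the inverse accuracy. Under ETH, this cannot be avoided without a further hypothesis such as sweeping. For standard random coefficients the value has a deterministic limit, which is explicit in the example of Section 6.

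The powers of $1/\varepsilon$ in Theorems 3 and 4 are not matched. A closed form for the Gaussian example when player I has the larger gains also remains open.

## Appendix: Supplementary Results

*Proof of Lemma 2.* Each step of (4) adds at most $hL$ to the Lipschitz constant, so $V_j$ is $2L$-Lipschitz.

Suppose that $v(t_{j+1},z)\le c+\langle p,z-x\rangle$ whenever $\|z-x\|\le Lh$. The function

$$(s,z)\mapsto c+\langle p,z-x\rangle-(t_{j+1}-s)\big(H(t_j,x,p)-2L^2h\big)$$

is a classical supersolution on the cone of Theorem 1. Hence

$$v(t_j,x)\le c-hH(t_j,x,p)+2L^2h^2. \tag{16}$$

The same implication holds with both inequalities reversed and with the error term $-2L^2h^2$.

Let $\alpha\doteq\sqrt h$ and

$$m_j\doteq\sup_{x,y}\Big\{v(t_j,x)-V_j(y)-\frac{\|x-y\|^2}{2\alpha}\Big\}.$$

Then $m_K\le L^2\alpha/2$. For fixed $x$, a maximising $y$ satisfies $\|x-y\|\le2L\alpha$, so $p\doteq(x-y)/\alpha$ is admissible in (4). For $\|b\|\le L$ and $\|z-x\|\le Lh$, the definition of $m_{j+1}$ at the pair $(z,y+hb)$ gives

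$$v(t_{j+1},z)\le m_{j+1}+V_{j+1}(y+hb)+\frac{\|x-y\|^2}{2\alpha}+\langle p,z-x-hb\rangle+\frac{2L^2h^2}{\alpha}.$$

Apply (16), replace $H(t_j,x,p)$ by $H(t_j,y,p)$, and minimise over $b$. Since $\inf_b\Psi_j(y,p,b)\le V_j(y)$,

$$m_j\le m_{j+1}+2L^2h\,(\alpha+h+h/\alpha). \tag{17}$$

Summing gives $v(t_j,x)-V_j(x)\le m_j\le7L^2\sqrt h$.

For the other direction, first note that every $p$ satisfies

$$V_j(y)\le\sup_{\|b\|\le L}\Psi_j(y,p,b). \tag{18}$$

Indeed, against any $\tilde p\ne p$, the choice $b=L(\tilde p-p)/\|\tilde p-p\|$ gives $\Psi_j(y,\tilde p,b)\le\Psi_j(y,p,b)$, because $H$ is $L$-Lipschitz in $p$.

Now define $m_j$ with $V_j(y)-v(t_j,x)$ in place of $v(t_j,x)-V_j(y)$, and put $p\doteq(y-x)/\alpha$. As before,

$$v(t_{j+1},z)\ge-m_{j+1}+V_{j+1}(y+hb)-\frac{\|x-y\|^2}{2\alpha}+\langle p,z-x-hb\rangle-\frac{2L^2h^2}{\alpha}.$$

Apply the reversed form of (16), maximise over $b$, and use (18). This yields (17) again, and hence $V_j(x)-v(t_j,x)\le7L^2\sqrt h$. ∎
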